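# A Short Proof of the Precise Rule Chaining Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The precise rule chaining theorem of Thöne, Güntzer and Kießling gives the best bounds on $P(C|A)$ that follow from interval bounds on $P(B|A)$, $P(A|B)$, $P(C|B)$ and $P(B|C)$. We prove all eight of its cases from first principles. The two backward probabilities are replaced by the size ratios $P(B)/P(A)$ and $P(C)/P(B)$. One arrangement of three intervals on a line, together with a reflection, then supplies every model needed, including those with disjoint events. Each bound reduces to one expression in one variable, from which the cases are read off.

## 1 Introduction

Interval bounds on conditional probabilities can be processed globally, by linear programming, or locally, by inference rules. Local rules have the advantage that a user can follow the deduction. This advantage is greatest when the rules themselves are easy to justify.

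A basic local rule is chaining, also called the quantified syllogism. It leads from knowledge about the pairs $A,B$ and $B,C$ to bounds on $P(C|A)$. For point probabilities the best bounds are due to [DuPr 88] and [DPT 90]. For intervals, [TGK 92] showed that the upper bound needs an additional term, and settled the extreme cases in which lower bounds vanish. Their proof takes the point-valued theorem as given and optimizes its formulas. Since these formulas divide by $P(A|B)$ and $P(B|C)$, the extreme cases require separate constructions and limits.

The additional term is discussed in [DPGL 92] and adopted in [Hei 94]. Later work aims at greater generality. [Luk 98] admits logical relations among the events, with a proof that is given elsewhere and that its author describes as very laborious. [Luk 99] treats trees of rules with positive lower bounds.

The observation behind this note is that the extreme cases are troublesome only because of the choice of variables. Once $P(B|A)$ is known, the role of $P(A|B)$ is to fix the size of $B$ relative to $A$. For disjoint events it fails to do so, whereas the ratio $P(B)/P(A)$ is always meaningful. Working with such ratios lets us treat all cases together.

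The other ingredients are known. Lemma 3.3 applies the inequalities of Fréchet [Fré 35], with their standard extremal configurations, inside $B$ and $\overline B$. This splitting also underlies the calculus of [TGK 92], and ratios such as $P(C)/P(B)$ and $P(\overline BC)/P(B)$ are propagated in [Luk 99]. The use of monotonicity, followed by the intersection of two lines in case [4], is taken from [TGK 92].

Section 2 fixes the terminology. Section 3 contains the theorem, its proof and two examples. Section 4 compares the proof with the original one.

## 2 Uncertain Rules and Precision

We write $AB$ for the intersection of two events and $\overline B$ for the complement of $B$. The following notions are those of [TGK 92].

**Definition 2.1 (Uncertain bidirectional rule)**
Let $[u_1,u_2]$ and $[v_1,v_2]$ be nonempty subintervals of $[0,1]$ with $u_2=0\iff v_2=0$. A probability measure $P$ is a *model* of the rule

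$$A\ \underset{v_1,v_2}{\overset{u_1,u_2}{\longleftrightarrow}}\ B$$

if $P(A)>0$, $P(B)>0$, $P(B|A)\in[u_1,u_2]$ and $P(A|B)\in[v_1,v_2]$.

**Definition 2.2 (Precision)**
For a set $\mathcal R$ of rules, $\mathcal R\models_{\text{precise}}A\xrightarrow{z_1,z_2}C$ means that $z_1$ is the infimum and $z_2$ the supremum of $P(C|A)$ over all models of $\mathcal R$.

As in the proof in [TGK 92], which chooses the sets $A,B,C$ freely, no logical relation among the three events is prescribed. That is, all eight of their Boolean combinations are possible, as for conjunctions built from disjoint sets of basic events. For logically related events the bounds below remain valid, but they need not be precise, as $A=C$ shows (see [Luk 98]).

## 3 Precise Bounds for Rule Chaining

### 3.1 The Theorem

**Theorem 3.1 (Precise rule chaining, [TGK 92])**
*Let $\mathcal R=\{A\ \underset{v_1,v_2}{\overset{u_1,u_2}{\longleftrightarrow}}\ B,\ \ B\ \underset{y_1,y_2}{\overset{x_1,x_2}{\longleftrightarrow}}\ C\}$. Then $\mathcal R\models_{\text{precise}}A\xrightarrow{z_1,z_2}C$, where*

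$$
z_1=\begin{cases}
\max\left(0,\ u_1\left(1-\frac{1-x_1}{v_1}\right)\right)&\text{if } v_1>0\quad[1]\\
u_1&\text{if } v_1=0,\ x_1=1\quad[2]\\
0&\text{otherwise}\quad[3]
\end{cases}
$$

$$
z_2=\begin{cases}
\min\Big(1,\ \frac{u_2x_2}{v_1y_1},\ u_2\big(1-\frac{x_2}{v_1}(1-\frac1{y_1})\big),\\
\qquad\ \ 1-u_1(1-\frac{x_2}{v_1}),\ \frac{x_2}{y_1(v_1-x_2)+x_2}\Big)&\text{if } v_1>0,\ y_1>0\quad[4]\\
\min\big(1,\ 1-u_1(1-\frac{x_2}{v_1})\big)&\text{if } v_1>0,\ y_1=0\quad[5]\\
1-u_1&\text{if } v_1=0,\ x_2=0\quad[6]\\
u_2&\text{if } v_1=0,\ y_1=1\quad[7]\\
1&\text{otherwise.}\quad[8]
\end{cases}
$$

### 3.2 Proof by Size Ratios

We compute in $[0,\infty]$, with $t/0=\infty$ for every $t\ge0$ and $\infty\cdot0=0$. With this product, $a_n\uparrow a$ and $b_n\uparrow b$ imply $a_nb_n\uparrow ab$ for all nonnegative nondecreasing sequences. Constant sequences are allowed throughout.

For a measure with $P(A),P(B),P(C)>0$ put

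$$u=P(B|A),\qquad k=\frac{P(B)}{P(A)},\qquad x=P(C|B),\qquad l=\frac{P(C)}{P(B)}.$$

Then $P(A|B)=u/k$ and $P(B|C)=x/l$. Call a pair of numbers $(u,k)$ *admissible* if $k>0$, $u\in[u_1,u_2]$ and $u/k\in[v_1,v_2]$. Define admissible pairs $(x,l)$ in the same way from the second rule. The measure is a model of $\mathcal R$ exactly when both of its pairs are admissible.

**Lemma 3.2 (One rule)**
*The values $u$ that occur in admissible pairs form the set*

$$I=[u_1,u_2]\ \text{ if } v_1=0,\qquad I=[u_1,u_2]\setminus\{0\}\ \text{ if } v_1>0.$$

*This set contains $u_2$ and is dense in $[u_1,u_2]$. For each $u\in I$, the supremum of the admissible $k$ is $u/v_1$. The corresponding statements hold for $(x,l)$.*

**Proof:** Let $u\in[u_1,u_2]$. If $u>0$, then $v_2>0$, and the admissible $k$ are the numbers $u/v$ with positive $v\in[v_1,v_2]$. If $u=0$, every $k>0$ is admissible when $v_1=0$, and none is when $v_1>0$. Finally, $0$ is removed only when $v_1>0$, and then $u_2>0$. ∎

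**Lemma 3.3 (Two rules)**
*Any admissible pairs $(u,k)$ and $(x,l)$ occur together in a model. Among the models with these pairs, the least and the greatest value of $P(C|A)$ are*

$$L=\max\big(0,\ u-k(1-x)\big),\qquad U=\min(u,\ kx)+\min\big(1-u,\ k(l-x)\big).$$

**Proof:** Write $|E|=P(E)/P(A)$, so that $P(C|A)=|AC|$ and

$$|AB|=u,\quad |A\overline B|=1-u,\quad |BC|=kx,\quad |B\overline C|=k(1-x),\quad |\overline BC|=k(l-x).$$

From $|AC|\ge|AB|-|B\overline C|$ we get $|AC|\ge L$. From $|AC|=|ABC|+|A\overline BC|$ we get $|AC|\le U$.

To attain these values, use the uniform distribution on a sufficiently long interval, and take

$$A=[u-1,\ u],\qquad B=[0,\ k],\qquad C=[-k(l-x),\ kx].$$

Admissibility gives $u\le\min(1,k)$ and $x\le\min(1,l)$. So $A,B,C$ have lengths $1,k,kl$, with $AB=[0,u]$ and $BC=[0,kx]$, and the pairs are the prescribed ones. The parts of $AC$ to the right and to the left of $0$ have the two summands of $U$ as their lengths.

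Now reflect $C$ in the midpoint of $B$. This preserves both pairs. The new $C$ starts at $k(1-x)\ge0$ and reaches at least to $k\ge u$, so $AC$ has length $L$. ∎

It remains to show that $\inf L=z_1$ and $\sup U=z_2$, where the two admissible pairs vary independently. In both parts we first fix $u\in I$ and put $K=u/v_1$.

**Proof of Theorem 3.1, lower bound**

We have $k\le K$ and $1-x\le1-x_1$, and by Lemma 3.2 we can let $k\uparrow K$ and $1-x\uparrow 1-x_1$. Hence the infimum of $L$ for the given $u$ is

$$L^*(u)=\max\big(0,\ u-K(1-x_1)\big).\tag{$*$}$$

If $v_1>0$, this equals $u\cdot\max(0,1-\frac{1-x_1}{v_1})$. If $v_1=0$, then $K=\infty$, and it equals $u$ for $x_1=1$ and $0$ for $x_1<1$. Letting $u\downarrow u_1$ gives [1], [2] and [3]. ∎

**Proof of Theorem 3.1, upper bound**

Put $D=x_2/y_1-x_2$, which is $\infty$ if $y_1=0$. Then $l-x\le D$, because $l-x\le x(1/y_1-1)$ when $y_1>0$. We also have $k\le K$ and $x\le x_2$. By Lemma 3.2 we can take $x=x_2$ and let $k\uparrow K$ and $l-x\uparrow D$. Hence the supremum of $U$ for the given $u$ is

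$$U^*(u)=\min(u,\ Kx_2)+\min(1-u,\ KD).\tag{$**$}$$

*Let $v_1=0$,* so that $K=\infty$. Since $y_1>0$ forces $x_2>0$, we have $D=0$ exactly when $y_1=1$. Thus the first summand is $u$, except that it vanishes if $x_2=0$. The second is $1-u$, except that it vanishes if $y_1=1$. The two exceptions exclude each other. So $U^*(u)$ is $1-u$, $u$ and $1$ in cases [6], [7] and [8] respectively, and maximizing over $I=[u_1,u_2]$ gives the stated values.

*Let $v_1>0$,* so that $u>0$. Put $\beta=\min(1,x_2/v_1)$ and $\rho=D/v_1$. Then

$$U^*(u)=\beta u+\min(1-u,\ \rho u)=\min\big(f(u),g(u)\big),$$

where $f(u)=1-(1-\beta)u$ is nonincreasing and $g(u)=(\beta+\rho)u$ is nondecreasing. If $y_1=0$, then $g=\infty$ on $I$, and the supremum is $f(u_1)$. This is [5].

If $y_1>0$, the lines $f$ and $g$ cross at $u_0=1/(1+\rho)$. As $I$ is dense in $[u_1,u_2]$,

$$\sup_I U^*=\max_{[u_1,u_2]}\min(f,g)=\min\big(f(u_1),\ g(u_2),\ g(u_0)\big).$$

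Indeed, each of the last three numbers bounds $\min(f,g)$ on $[u_1,u_2]$ by monotonicity, and one of them is its value at the point of $[u_1,u_2]$ nearest to $u_0$.

The three numbers are nondecreasing in $\beta$, so each is the smaller of its values at $\beta=1$ and at $\beta=x_2/v_1$. With $\rho=\frac{x_2}{v_1}(\frac1{y_1}-1)$, these values are:

| | $f(u_1)$ | $g(u_2)$ | $g(u_0)=\frac{\beta+\rho}{1+\rho}$ |
|---|---|---|---|
| $\beta=1$ | $1$ | $u_2\big(1-\frac{x_2}{v_1}(1-\frac1{y_1})\big)$ | $1$ |
| $\beta=\frac{x_2}{v_1}$ | $1-u_1(1-\frac{x_2}{v_1})$ | $\frac{u_2x_2}{v_1y_1}$ | $\frac{x_2}{y_1(v_1-x_2)+x_2}$ |

The minimum of the entries is [4]. ∎

**Example (Crossing lines)**

Take $[u_1,u_2]=[.2,.8]$, $v_1=v_2=.8$ and $x_1=x_2=y_1=y_2=.2$, as in [TGK 92]. Then $\beta=1/4$, $\rho=1$ and $u_0=1/2$. For $u=u_0$, the intervals of Lemma 3.3, stretched by the factor $8$, are

$$A=[-4,4],\qquad B=[0,5],\qquad C=[-4,1].$$

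They attain $z_2=5/8$. The reflected interval $C=[4,9]$ attains $z_1=0$.

**Example (Disjoint events)**

Take $u_2=v_2=0$ and $x_1=x_2=y_1=y_2=1/2$. Every $k>0$ is admissible, and the same construction gives

$$A=[-1,0],\qquad B=[0,k],\qquad C=[-k/2,\ k/2].$$

The four given conditional probabilities do not depend on $k$, but $P(C|A)=\min(1,k/2)$ does. Any $k\ge2$ attains the bound $z_2=1$ of case [8].

## 4 Summary and Outlook

We have derived the full chaining theorem from the two expressions $(*)$ and $(**)$. The proof in [TGK 92] imports the validity and optimality of the point-valued bounds. It then passes through fourteen cases and subcases, with five separately drawn configurations and three limits of formula [4]. The present proof imports no chaining result. It uses one configuration and its reflection, obtains validity and optimality together, and turns to the eight cases only to evaluate $(*)$ and $(**)$.

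The proof is also constructive. A system that applies the chaining rule could therefore explain each bound to its user by displaying three intervals that attain it or come arbitrarily close to it.

## References

The results of [DuPr 88] and [DPT 90] are cited as reported in [TGK 92] and [DPGL 92].

[DPGL 92] D. Dubois, H. Prade, L. Godo, R. López de Mántaras: A symbolic approach to reasoning with linguistic quantifiers. *Proc. 8th Conf. on Uncertainty in Artificial Intelligence*, 1992. arXiv:1303.5401.

[DPT 90] D. Dubois, H. Prade, J.-M. Toucas: Inference with imprecise numerical quantifiers. In Z. Ras, M. Zemankova (eds.), *Intelligent Systems: State of the Art and Future Directions*, Ellis Horwood, 1990.

[DuPr 88] D. Dubois, H. Prade: On fuzzy syllogisms. *Computational Intelligence* 4, 1988.

[Fré 35] M. Fréchet: Généralisation du théorème des probabilités totales. *Fundamenta Mathematicae* 25, 1935, 379–387.

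[Hei 94] J. Heinsohn: Probabilistic description logics. *Proc. 10th Conf. on Uncertainty in Artificial Intelligence*, 1994. arXiv:1302.6817.

[Luk 98] T. Lukasiewicz: Magic inference rules for probabilistic deduction under taxonomic knowledge. *Proc. 14th Conf. on Uncertainty in Artificial Intelligence*, 1998. arXiv:1301.7397.

[Luk 99] T. Lukasiewicz: Probabilistic deduction with conditional constraints over basic events. *Journal of Artificial Intelligence Research* 10, 1999, 199–241. arXiv:1105.5461.

[TGK 92] H. Thöne, U. Güntzer, W. Kießling: Towards precision of probabilistic bounds propagation. *Proc. 8th Conf. on Uncertainty in Artificial Intelligence*, 1992. arXiv:1303.5434.
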